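# A SHORT CONVERGENCE PROOF FOR A STABILIZATION METHOD FOR UNSTABLE EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of M. Xu's convergence theorem for the stabilization method with stabilizer $-\|v-w\|^2$ and inexact data. The theorem concerns a compact set and semicontinuous functions. Convergence follows from one chain of inequalities, with no use of skew symmetry and no relation between the stabilization parameter and the error level. The penalty coefficient must tend to $+\infty$, not to $0$ as printed, and the condition for nonemptiness of the approximate solution set also needs correction. Counterexamples show that the corrections are necessary. We also prove Xu's extragradient theorem directly, under its assumptions of skew symmetry, Lipschitz gradients and convexity of the Tikhonov function.

**Key words.** Equilibrium programming; inexact data; penalty function; stabilization method; regularized extragradient method

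## 1. Introduction

Equilibrium programming gives a common form to minimization problems, variational inequalities and Nash games. Let $W_0\subseteq\mathbb R^n$, let $\Phi$ be a real function on $W_0\times W_0$, and let $g_1,\dots,g_s$ be real functions on $W_0$. Put
$$W=\{w\in W_0:\ g_i(w)\le 0\ (i\le m),\quad g_i(w)=0\ (m<i\le s)\}.$$
An **equilibrium point** is a point $v_*\in W$ such that
$$\Phi(v_*,v_*)\le\Phi(v_*,w)\qquad\forall w\in W.\tag{1.1}$$

For inexactly known data, Antipin and Vasil'ev [2] studied a stabilization method, and Antipin, Vasil'ev and Shpirko [3] studied a regularized extragradient method. Xu [1] proposed methods of both kinds with the stabilizer $-\|v-w\|^2$ in place of the customary $\langle v,w\rangle$. The analysis in [1] assumes that $\Phi$ is **skew-symmetric**:
$$\Phi(w,w)-\Phi(w,v)-\Phi(v,w)+\Phi(v,v)\ge0\qquad\forall v,w\in W_0.\tag{1.2}$$

An example from [1] illustrates the instability of (1.1). On $[-1,1]$ the function $vw$ has the equilibrium point $0$, whereas $vw-\delta w^2$ has none for any $\delta>0$. However, $0$ still satisfies the perturbed inequality to within $\delta$. This suggests that on a compact set it is enough to allow a tolerance, and that the stabilizer can be discarded from the estimates.

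Our purpose is to prove the main theorem of [1], Theorem 2.8, in this way. The route indicated in [1] uses a penalty estimate (Proposition 2.2), a consequence of skew symmetry (inequality (2.10)), a lemma on the inequality $z^p\le bz+d$ (Proposition 2.7), and bounds on two ratios of parameters. Our convergence proof uses none of these. The penalty estimate remains only in the direct check that approximate solutions exist. This comparison is with the listed ingredients, since the text of [1] available to us does not print the proofs. We know of no other proof of that theorem.

The underlying idea is classical. It is the limit-point argument for exterior penalties [4]. For penalty methods in equilibrium problems see Muu and Oettli [5] and Konnov [6]; the latter replaces monotonicity by coercivity. What we add is the observation that this argument yields all the convergence assertions of Xu's theorem, including convergence of values and uniformity in the data.

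Section 2 contains the complete proof of the main theorem. Section 3, which is not needed for it, treats the second convergence result, [1, Theorem 3.4].

| Notation | Meaning |
|---|---|
| $W_*$ | solution set of (1.1) |
| $\Phi_*$ | the set $\{\Phi(v,v):v\in W_*\}$ |
| $\rho(x,X)$ | distance from $x$ to the set $X$ |
| $\nabla_w\Phi$ | gradient in the second argument |
| $\Pr$ | Euclidean projection onto $W_0$ |

*Table 1. Notation.*

## 2. The stabilization method

### 2.1. Preliminaries

Set $g_i^+=\max\{0,g_i\}$ for $i\le m$ and $g_i^+=|g_i|$ for $i>m$. For $p>0$ the penalty function
$$P(w)=\sum_{i=1}^s[g_i^+(w)]^p$$
is nonnegative and vanishes exactly on $W$. Approximations at error level $\delta>0$ are called *admissible* if, for all $v,w\in W_0$,
$$|\Phi_\delta(v,w)-\Phi(v,w)|\le\delta(1+\|v\|^2+\|w\|^2),\qquad |P_\delta(w)-P(w)|\le\delta(1+\|w\|^2).\tag{2.1}$$
Given parameters $\alpha,A,\varepsilon$ depending on $\delta$, form the Tikhonov function
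$$t_\delta(v,w)=\Phi_\delta(v,w)+AP_\delta(w)-\alpha\|v-w\|^2.$$
The method returns any element of the set $W_{*\delta}$ of points $v_\delta\in W_0$ satisfying
$$t_\delta(v_\delta,v_\delta)\le t_\delta(v_\delta,w)+\varepsilon\qquad\forall w\in W_0.\tag{2.2}$$

Two conditions from [1] will guarantee that such points exist. The first is that, for some $v_*\in W_*$, $0<\nu\le p$ and $c_i\ge0$,
$$\Phi(v_*,v_*)\le\Phi(v_*,w)+\sum_{i=1}^s c_i[g_i^+(w)]^\nu\qquad\forall w\in W_0.\tag{2.3}$$
Put $b(A)=\sum_i\sup_{t\ge0}(c_it^\nu-At^p)$. Then (2.3) immediately gives
$$\Phi(v_*,v_*)-\Phi(v_*,w)-AP(w)\le b(A)\qquad\forall w\in W_0.\tag{2.4}$$
If $p=\nu$, then $b(A)=0$ for $A\ge\max_i c_i$, and $b(A)=+\infty$ otherwise. If $p>\nu$, the $i$th supremum is attained at $t^{p-\nu}=\nu c_i/(pA)$, so
$$b(A)=BA^{-\nu/(p-\nu)},\qquad B=(p-\nu)\,\nu^{\nu/(p-\nu)}p^{-p/(p-\nu)}\sum_i c_i^{p/(p-\nu)}.$$
This is the constant $B$ of [1, (3.8)]. The second condition, [1, (2.8)], is
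$$\begin{aligned}
b(A)+\delta(3+A)\|v_*\|^2+2\delta(1+A)&\le\varepsilon/2,\\
\alpha\|v_*-w\|^2+\delta(1+A)\|w\|^2&\le\varepsilon/2\qquad\forall w\in W_0.
\end{aligned}\tag{2.5}$$

### 2.2. Convergence of the stabilization method

**Theorem 2.1.** *Assume that:*

1) *$W_0$ is compact and $W_*\neq\varnothing$;*
2) *the functions $g_i$ $(i\le m)$, $|g_i|$ $(i>m)$ and $w\mapsto\Phi(w,w)$ are lower semicontinuous on $W_0$, and $\Phi(\cdot,w)$ is upper semicontinuous on $W_0$ for each $w\in W_0$;*
3) *$\alpha(\delta)\ge0$, $A(\delta)>0$, $\varepsilon(\delta)>0$, and*
$$A(\delta)\to+\infty,\qquad\varepsilon(\delta)\to0,\qquad\delta A(\delta)\to0\qquad(\delta\to0).$$

*Then the following hold.*

**(a)** *Uniformly over all admissible approximations and all $v_\delta\in W_{*\delta}$,*
$$\lim_{\delta\to0}\rho(v_\delta,W_*)=0,\qquad\lim_{\delta\to0}\rho(\Phi(v_\delta,v_\delta),\Phi_*)=0.\tag{2.6}$$

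**(b)** *If $v_*\in W_*$ satisfies (2.3), then $v_*\in W_{*\delta}$ for all admissible approximations and every $\delta$ at which (2.5) holds. In particular, if (2.5) holds for all $\delta>0$, then $W_{*\delta}\ne\varnothing$ for all $\delta>0$.*

*Proof.* (a) If the assertion fails, there are $\delta_k\to0$, admissible approximations and points $v_k\in W_{*\delta_k}$ for which the sum of the two distances in (2.6) stays above a positive constant. By compactness we may assume that $v_k\to\bar v\in W_0$. Write $A_k=A(\delta_k)$.

The stabilizer is zero on the left of (2.2) and nonpositive on the right, so it may be deleted. As $W_0$ is bounded, passing to the exact data changes each side by $O(\delta_k+\delta_kA_k)=o(1)$. For $w\in W$ we have $P(w)=0$, and therefore
$$\Phi(v_k,v_k)+A_kP(v_k)\le\Phi(v_k,w)+o(1).$$
By semicontinuity and $P\ge0$, for every $w\in W$,
$$\Phi(\bar v,\bar v)\le\liminf_{k\to\infty}\Phi(v_k,v_k)\le\limsup_{k\to\infty}\big[\Phi(v_k,v_k)+A_kP(v_k)\big]\le\Phi(\bar v,w).\tag{2.7}$$

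Since $W\ne\varnothing$, this chain shows that $A_kP(v_k)$ is bounded, so $P(v_k)\to0$. The function $P$ is lower semicontinuous, hence $P(\bar v)=0$, that is, $\bar v\in W$. The two ends of (2.7) now say that $\bar v\in W_*$. Taking $w=\bar v$ in (2.7) gives $\Phi(v_k,v_k)\to\Phi(\bar v,\bar v)\in\Phi_*$. Thus both distances tend to zero, a contradiction.

(b) For $w\in W_0$, use $P(v_*)=0$, (2.1) and (2.4), and then add the two lines of (2.5):
$$t_\delta(v_*,v_*)-t_\delta(v_*,w)\le b(A)+\alpha\|v_*-w\|^2+\delta(3+A)\|v_*\|^2+\delta(1+A)(2+\|w\|^2)\le\varepsilon.\qquad\square$$

Theorem 2.1 has all the conclusions of [1, Theorem 2.8]. It omits the assumptions of skew symmetry, $\alpha\to0$, $\sup(3\delta+\delta A)/\alpha<\infty$ and $\sup\varepsilon/\alpha<\infty$. The remaining differences are corrections to the printed statement, explained in the next two remarks.

*Remark 2.2.* Condition (2.13) of [1] prints $A(\delta)\to0$. We read this as $A(\delta)\to+\infty$, in agreement with [1, (3.7)], because the literal statement is false.

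Take $W_0=[0,1]$, $\Phi=0$, the single constraint $w\le0$, exact data, $p=2$, $\nu=1$ and $c_1=0$. Let $\alpha=\delta$, $A=\min\{\delta,1\}$ and $\varepsilon=8\delta$. All the printed hypotheses hold and $W_*=\{0\}$. But $t_\delta(1,1)-t_\delta(1,w)\le2\delta$ on $W_0$, so $1\in W_{*\delta}$ for every $\delta$.

*Remark 2.3.* Two points concern nonemptiness alone and do not affect (a). For $p>\nu$, the exponents in the formula for $B$ in [1, Proposition 2.2] differ from those in [1, (3.8)], and we use the latter. For $p=\nu$, the term containing $B$ in [1, (2.8)] is undefined. We read it as zero subject to $A\ge\max_i c_i$, following the restriction on $A$ in that proposition.

Without these readings nonemptiness can fail. Take $W_0=\{-1,0,1\}$, the constraint $w=0$, and the antisymmetric function $\Phi$ with
$$\Phi(0,1)=\Phi(1,-1)=\Phi(-1,0)=-10.$$
Then (1.2) holds, and (2.3) holds with $v_*=0$, $\nu=1$, $c_1=10$. Use exact data, $\alpha=\delta=1/100$, $A=2$ and $\varepsilon=6$. Every $v$ has a $w$ with $t_\delta(v,v)-t_\delta(v,w)\ge8$, so $W_{*\delta}=\varnothing$. Yet (2.5) would hold if $b(A)$ were replaced by $5/2$, the value given by the other printed formula for $p=2$. It would also hold if that term were simply omitted for $p=1$.

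## 3. The regularized extragradient method

Now let $W_0$ be closed and convex, possibly unbounded, and let $\Phi(v,\cdot)$ and $P$ be differentiable on $W_0$. The gradients are known through approximations satisfying, for all $v,w\in W_0$,
$$\begin{aligned}
\|\nabla_w^k\Phi(v,w)-\nabla_w\Phi(v,w)\|&\le\delta_k(1+\|v\|+\|w\|),\\
\|\nabla^kP(w)-\nabla P(w)\|&\le\delta_k(1+\|w\|).
\end{aligned}\tag{3.1}$$
For $v_0\in W_0$ and positive $\alpha_k,\beta_k,A_k$, the iteration of [1] is
$$\begin{aligned}
u_k&=\Pr(v_k-\beta_ka_k),& a_k&=\nabla_w^k\Phi(v_k,v_k)+A_k\nabla^kP(v_k),\\
v_{k+1}&=\Pr(v_k-\beta_kh_k),& h_k&=\nabla_w^k\Phi(v_k,u_k)+A_k\nabla^kP(u_k)-2\alpha_k(u_k-v_k).
\end{aligned}\tag{3.2}$$
Put
$$T_k(v,w)=\Phi(v,w)+A_kP(w)-\alpha_k\|v-w\|^2,\qquad F_k(u)=\nabla_w\Phi(u,u)+A_k\nabla P(u).$$

The treatment in [1] first studies the equilibrium points of all the functions $T_k$, each assumed convex in $w$. We avoid these points. Convexity of $T_0$ alone supplies a fixed modulus of strong convexity, so the iterates can be compared directly with the solution. Boţ and Csetnek [7, Theorem 21] make a similar comparison for a strongly monotone penalty scheme of Tseng's type.

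### 3.1. Auxiliary estimates

**Proposition 3.1.** *Assume that:*

1) *$p>1$, the $g_i$ are convex for $i\le m$ and affine for $i>m$, and $\Phi$ satisfies (1.2);*
2) *$T_0(v,\cdot)$ is convex on $W_0$ for each $v\in W_0$;*
3) *some $v_*\in W_*$ satisfies (2.3) with $0<\nu\le p$;*
4) *$A_k\ge A_0$ for all $k$, and $A_k\to+\infty$.*

*Then $W_*=\{v_*\}$, and*
$$\langle F_k(u),v_*-u\rangle\le b(A_k)-\alpha_0\|u-v_*\|^2\qquad\forall u\in W_0.\tag{3.3}$$

*Proof.* Since $P$ is convex, so is $T_0(u,\cdot)+(A_k-A_0)P$. Its gradient at $u$ is $F_k(u)$, whence
$$\langle F_k(u),v_*-u\rangle\le\Phi(u,v_*)-\Phi(u,u)-A_kP(u)-\alpha_0\|u-v_*\|^2.$$
By (1.2), $\Phi(u,v_*)-\Phi(u,u)\le\Phi(v_*,v_*)-\Phi(v_*,u)$. Now (2.4) gives (3.3).

If $u\in W_*$, then on the segment $[u,v_*]\subseteq W$ the function $\Phi(u,\cdot)+A_kP$ is smallest at $u$. The left side of (3.3) is therefore nonnegative. Since $b(A_k)\to0$, we get $u=v_*$. $\square$

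The next inequality is the standard estimate for Korpelevich's method [8].

**Proposition 3.2.** *Let $v,z\in W_0$, $\beta>0$, $u=\Pr(v-\beta a)$ and $y=\Pr(v-\beta h)$. Then*
$$\|y-z\|^2\le\|v-z\|^2-\|u-v\|^2+\beta^2\|a-h\|^2+2\beta\langle h,z-u\rangle.$$

*Proof.* The projection inequalities $\langle v-\beta h-y,z-y\rangle\le0$ and $\langle v-\beta a-u,y-u\rangle\le0$ can be written as
$$\begin{aligned}
\|y-z\|^2+\|v-y\|^2-\|v-z\|^2&\le2\beta\langle h,z-y\rangle,\\
\|u-v\|^2+\|y-u\|^2-\|v-y\|^2&\le2\beta\langle a,y-u\rangle.
\end{aligned}$$
Add them and use $2\beta\langle a-h,y-u\rangle\le\beta^2\|a-h\|^2+\|y-u\|^2$. $\square$

### 3.2. Convergence of the extragradient method

**Theorem 3.3.** *In addition to the hypotheses of Proposition 3.1, assume that:*

1) *the maps $u\mapsto\nabla_w\Phi(u,u)$ and $\nabla P$ are $L$-Lipschitz on $W_0$, where $L>0$, and*
$$\|\nabla_w\Phi(v,u)-\nabla_w\Phi(u,u)\|\le L\|v-u\|\qquad\forall u,v\in W_0;$$
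2) *the sequence $\alpha_k$ is bounded, and*
$$q:=\sup_kL\beta_k(1+A_k)<1,\qquad\sum_k\beta_k=\infty,\qquad\eta_k:=\delta_k(1+A_k)\to0.$$

*Then for each $v_0\in W_0$ the iterates (3.2) converge to $v_*$, uniformly over the approximations satisfying (3.1).*

*Proof.* Since $q<1$ and $A_k\to\infty$, we have $\beta_k\to0$. All constants and all $O(1)$ and $o(1)$ bounds below are independent of the approximations. Put
$$r_k=\|v_k-v_*\|,\qquad d_k=\|u_k-v_k\|,\qquad E_k=\|a_k-F_k(v_k)\|+\|h_k-F_k(u_k)\|.$$
By (3.1) and assumption 1),
$$E_k\le(L+2\alpha_k)d_k+\eta_k(2+3\|v_k\|+\|u_k\|)\le C\big(d_k+\eta_k(1+r_k)\big).\tag{3.4}$$
We also have
$$\beta_k\|a_k-h_k\|\le qd_k+\beta_kE_k,\qquad\|u_k-v_*\|\le r_k+d_k,\qquad2\|u_k-v_*\|^2\ge r_k^2-2d_k^2.$$
Thus Proposition 3.2 with $z=v_*$ and inequality (3.3) give
$$r_{k+1}^2\le(1-\alpha_0\beta_k)r_k^2-(1-q^2)d_k^2+S_k,\tag{3.5}$$
where
$$S_k=2\beta_kb(A_k)+2\alpha_0\beta_kd_k^2+\beta_kE_k(2qd_k+\beta_kE_k+2r_k+2d_k).$$

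Let $N_k=\big(d_k^2+\beta_k(1+r_k^2)\big)^{1/2}$. By (3.4),
$$\sqrt{\beta_k}\,E_k\le C(\sqrt{\beta_k}+2\eta_k)N_k=o(1)N_k,\qquad\sqrt{\beta_k}\,(2qd_k+\beta_kE_k+2r_k+2d_k)\le O(1)N_k.$$
As $b(A_k)\to0$ and $\beta_k\to0$, it follows that $S_k\le o(1)N_k^2$.

Fix $\tau\in(0,1]$. Choose $K$, independent of the approximations, such that $\alpha_0\beta_k\le1$ and $S_k\le\min\{1-q^2,\alpha_0\tau/2\}N_k^2$ for $k\ge K$. For these $k$, (3.5) yields
$$r_{k+1}^2-\tau\le(1-\alpha_0\beta_k/2)(r_k^2-\tau),$$
and hence
$$r_k^2\le\tau+r_K^2\prod_{j=K}^{k-1}(1-\alpha_0\beta_j/2).$$
The product tends to zero because $\sum\beta_j=\infty$.

It remains to bound $r_K$ uniformly. Projection is nonexpansive, so $d_k\le\beta_k\|a_k\|$ and $\|v_{k+1}-v_k\|\le\beta_k\|h_k\|$. By (3.1) and assumption 1), the approximate gradients grow at most linearly. Hence $1+r_{k+1}\le C_k(1+r_k)$ with $C_k$ independent of the approximations, which bounds $r_K$. Since $\tau$ is arbitrary, the theorem follows. $\square$

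*Remark 3.4.* Theorem 3.3 contains [1, Theorem 3.4]. The assumptions $\alpha_k\to0$ and $\eta_k/\alpha_k\to0$ made there give boundedness of $\alpha_k$ and $\eta_k\to0$. The assumptions $A_{k+1}-A_k=o(\alpha_k^2\beta_k)$ and $A_k\to\infty$ force $\sum\beta_k=\infty$. Our other hypotheses are among those of [1]. Finally, $v_*$ is the only solution, so it is the solution of least norm.
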